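# Tight approximation thresholds for packing splittable vectors with cardinality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider bin packing with splittable items and cardinality constraints when a bin offers $d$ resources. Sizes are $d$-dimensional vectors, an item may be divided proportionally among bins, and at most $k$ items may be represented in one bin. For $d=1$ and $k=o(n)$, Epstein, Levin and van Stee gave an approximation scheme. We determine the approximability of the multidimensional problem when $k$ or $d$ is a large constant.

For every fixed $k\ge2$, with $d$ part of the input, we give a deterministic polynomial-time algorithm with approximation ratio $\log^*k-\log^*\log^*k+O(1)$. For every sufficiently large fixed $k$, a ratio below $\log^*k-\log^*\log^*k-8$ is NP-hard to achieve. Without splitting, the threshold is $(1+o(1))\ln k$.

For every fixed $d$ and $\varepsilon>0$, with $k$ part of the input, we give a randomized polynomial-time algorithm with asymptotic ratio $1+\ln2+\varepsilon$. The ratio $1+\ln2-\varepsilon$ is NP-hard to achieve once $d$ is a sufficiently large constant, depending on $\varepsilon$. Without splitting, the threshold is $\Theta(\log d)$.

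## 1 Introduction

An instance of our problem consists of an integer $k\ge2$ and a set $I$ of $n$ *items*, where item $i$ has a size $s_i\in\mathbb Q_{\ge0}^d$. Coordinates may exceed 1. A *bin* has capacity 1 in each of $d$ *resources*. An item may be *split* into parts, and a part that is a fraction $x$ of item $i$ has size $xs_i$. The *cardinality constraint* allows at most $k$ parts in a bin. We wish to pack all items using the fewest bins.

The case $d=1$ originates with Chung et al. [6], for whom bins were memories with few ports. The vector version arises when divisible workloads use several resources on servers with a limited number of tenants. It also describes $k$ processors that share $d$ resources in unit time slots, where jobs may be slowed down and interrupted. In this form it is the splittable counterpart of the scheduling problem of Garey et al. [11]. The basic question is how much of the difficulty of packing disappears when items can be split.

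Let $\mathrm{OPT}$ be the optimal number of bins. An algorithm has *absolute approximation ratio* $\mathcal R$ if it always uses at most $\mathcal R\cdot\mathrm{OPT}$ bins, and *asymptotic ratio* $\mathcal R$ if this holds up to an additive constant. For randomized algorithms we count the expected number of bins. We write $\log^*x$ for the number of applications of $\log_2$ needed to bring $x$ to at most 1.

In one dimension the question is well understood. The problem is strongly NP-hard for each fixed $k\ge2$ [6, 9]. Epstein, Levin and van Stee [8] designed an efficient polynomial-time approximation scheme for $k=o(n)$, so splitting removes the absolute barrier of $3/2$ of classical bin packing. They also gave a dual scheme for constant $k$, which Jaykrishnan and Levin [12] extended to all $k$.

For vectors that cannot be split, the barriers are much higher. If $k$ is fixed and $d$ is part of the input, the problem is set cover with sets of size at most $k$ (compare Lemma 8). It can be approximated within $1+\ln k$ [13], and approximation within $\ln k-O(\ln\ln k)$ is NP-hard [20]. If $d$ is fixed, Bansal, Caprara and Sviridenko [3] achieve the asymptotic ratio $\ln d+O(1)$, with later improvements in [4, 14], and Sandeep [19] proved hardness within $\Omega(\log d)$. Splittable vectors without a cardinality constraint are trivial to pack offline, and were studied online by Azar et al. [2]. We know of no earlier work on the offline approximability of splittable vectors under a cardinality constraint.

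**Our results** Splitting lowers both logarithmic barriers, and we determine by how much.

Our first main result concerns fixed $k$, with $d$ part of the input. We give a deterministic polynomial-time algorithm with absolute ratio
$$\log^*k-\log^*\log^*k+O(1),$$
where the additive term is an absolute constant (Theorem 1). For every sufficiently large $k$, no ratio below $\log^*k-\log^*\log^*k-8$ is possible unless P = NP, even asymptotically (Theorem 3). So even the second-order term is exact. Thresholds of iterated-logarithmic order are rare. The best-known example is asymmetric $k$-center [7, 16].

Our second main result concerns fixed $d$, with $k$ part of the input. Here the dependence on the dimension disappears. For every fixed $\varepsilon>0$ we give a randomized polynomial-time algorithm with asymptotic ratio $1+\ln2+\varepsilon$ (Theorem 2). For suitable constants $d$ and $k$ depending on $\varepsilon$, the ratio $1+\ln2-\varepsilon$ is NP-hard to achieve (Theorem 4). Thus, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best randomized asymptotic ratio tends to $1+\ln2\approx1.693$ as $d$ grows.

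The iterated logarithm arises as follows. Suppose only a $1/T$ fraction of the items remains unpacked. A bin can then hold the *average* of $T^{\Omega(1)}$ random bins of a fractional solution without violating the cardinality constraint. Averages are concentrated, so about $\mathrm{OPT}$ such bins leave a remainder that is exponentially smaller. The lower bound shows that each of these scales must be paid for separately.

Several ingredients come from earlier work. Tower-type progress is familiar from parallel load balancing [15], and we derandomize by conditional expectations [17]. Section 2.3 adapts the cutting of large items and the rounding of parts from [8], and its sampling phase follows the Round-and-Approx method [3]. The set system of Section 3.1 is a version of Feige's [10]. The use of a distance-two coloring to encode adjacency in few coordinates in Section 3.3 follows [5, 19].

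## 2 Approximation algorithms

Throughout, $\|\cdot\|$ is the maximum norm and
$$P=\Big\{x\in[0,1]^I:\sum_i x_is_i\le\mathbf 1\Big\}.$$
The set $P$ is convex and closed under decreasing coordinates. A *configuration* is a point of $P$ with at most $k$ nonzero coordinates. A packing is a list of configurations with sum $\mathbf 1$. A sum of at least $\mathbf 1$ suffices, since any excess can be discarded. To *cut* a vector is to write it as a sum of vectors with disjoint supports. A point of $P$ with $r$ nonzero coordinates can be cut into $\lceil r/k\rceil$ configurations.

### 2.1 A modification to the input

Since sizes are unbounded, $\mathrm{OPT}$ may be exponential in the input length. We therefore output identical bins with a multiplicity. The next lemma allows us to ignore this issue afterwards.

**Lemma 1** *Fix $\mathcal R\ge1$, $f\ge0$ and $\varepsilon>0$. Suppose an algorithm uses at most $\mathcal R\cdot\mathrm{OPT}+f$ bins and runs in time polynomial in the input length and $\mathrm{OPT}$. Then some polynomial-time algorithm uses at most $(1+\varepsilon)\mathcal R\cdot\mathrm{OPT}+f$ bins.*

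**Proof** Let $s=\max_i\|s_i\|\le\mathrm{OPT}$, and divide all sizes by $\gamma=\max\{1,\lfloor\varepsilon s/(n+f)\rfloor\}$. The new norms are at most $2(n+f)/\varepsilon$, so the new optimum is polynomially bounded. Run the given algorithm, and replace each bin $x$ by $\gamma$ bins $x/\gamma$.

If $\gamma=1$ we are done. Otherwise, let $(x^b)$ be an optimal packing of the original input. The program $\min\{\sum_b\mu_b:\sum_b\mu_b\gamma x^b\ge\mathbf 1,\ \mu\ge0\}$ has value at most $\mathrm{OPT}/\gamma$, and it has an optimal solution with at most $n$ nonzero variables. Take $\lceil\mu_b\rceil$ copies of $\gamma x^b$, with coordinates truncated at 1. This packs the scaled input into at most $\mathrm{OPT}/\gamma+n$ bins. Our cost is thus at most $\mathcal R\cdot\mathrm{OPT}+\mathcal R\gamma(n+f)\le(1+\varepsilon)\mathcal R\cdot\mathrm{OPT}$. □

### 2.2 An algorithm for constant $k$

#### 2.2.1 The linear program

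For each set $S$ of at most $k$ items, introduce variables $\lambda_S\ge0$ and $y^S\in\mathbb R_{\ge0}^S$. Minimize $\sum_S\lambda_S$ subject to
$$y_i^S\le\lambda_S,\qquad \sum_{i\in S}y_i^Ss_i\le\lambda_S\mathbf 1,\qquad \sum_{S\ni i}y_i^S\ge1 .$$
For fixed $k$ this program has polynomial size. Grouping the bins of a packing by their supports shows that its value is at most $\mathrm{OPT}$. Let $m\le\mathrm{OPT}$ be the value rounded up.

An optimal solution gives configurations $c=y^S/\lambda_S$ with multipliers $\lambda_c>0$ such that $\sum_c\lambda_c\le m$ and $\sum_c\lambda_cc\ge\mathbf 1$. Define the *weight* of item $i$ as $\omega_i=\sum_{c:c_i>0}\lambda_c$, and write $\omega(U)=\sum_{i\in U}\omega_i$. Then
$$\omega_i\ge1,\qquad n\le\omega(I)\le km. \tag{1}$$
Some configuration has $c_i\ge1/\omega_i$, so item $i$ alone fits into $\lceil\omega_i\rceil\le2\omega_i$ bins.

**Lemma 2** *Let $U\subseteq I$, let $a\ge2$ be an integer, and put $t=3a^3$ and $N=(1+2/a)tm$. In time polynomial in $N$ and the input length, we can find configurations $c^1,\dots,c^N$ such that*

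*(i) $\sum_r|\mathrm{supp}(c^r)\cap U|\le4t\,\omega(U)$, and*

*(ii) the set $U'=\{i\in U:\sum_rc^r_i<t\}$ satisfies $\omega(U')\le2\cdot16^{-a}\,\omega(U)$.*

**Proof** Assume $U\ne\emptyset$. Choose the $c^r$ independently, taking $c$ with probability $\lambda_c/m$ and the zero vector with the remaining probability. Let $\Psi$ be the sum in (i), and let
$$\Phi=\sum_{i\in U}\omega_i\prod_{r=1}^N(1-c_i^r/a).$$
We have $\mathbb E\Psi=N\omega(U)/m\le2t\,\omega(U)$. Since $\mathbb Ec_i^r\ge1/m$, we also have
$$\mathbb E\Phi\le e^{-N/(am)}\omega(U)=e^{-3a^2-6a}\omega(U).$$
The conditional expectations of $\Psi/\mathbb E\Psi+\Phi/\mathbb E\Phi$ can be computed exactly. Fixing the $c^r$ one at a time, we obtain $\Psi\le2\mathbb E\Psi$ and $\Phi\le2\mathbb E\Phi$. This gives (i).

For $x\in[0,1]$ we have $1-x/a\ge(1-1/a)^x$. Hence for $i\in U'$ the product in $\Phi$ is at least
$$(1-1/a)^t\ge e^{-t/a-t/a^2}=e^{-3a^2-3a}.$$
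Therefore $\omega(U')\le2e^{-3a}\omega(U)$, and (ii) follows from $e^3>16$. □

#### 2.2.2 Description of the algorithm

Put $L=\log^*k$ and define
$$a_0=\max\{2,\lfloor(L/24)^{1/3}\rfloor\},\qquad a_{j+1}=2^{a_j},\qquad t_j=3a_j^3 .$$
Let $R$ be the first index $j\ge1$ with $a_j\ge k$. The algorithm is given in Figure 1. Round 0 creates many parts but uses little capacity, and the later rounds do the opposite. They can therefore share bins, which saves the term $\log^*L$.

> 1. Solve the linear program. If $m\le L/2$, cut $\frac1m\mathbf 1$ into at most $m$ configurations, output $m$ copies of each, and stop.
> 2. Let $U_0=I$. For $j=0,\dots,R-1$, apply Lemma 2 to $U_j$ and $a_j$, and let $U_{j+1}=U_j'$. The *slices* of round $j$ are the vectors $c^r/t_j$ restricted to $U_j$.
> 3. Cut each slice of round 0 into two vectors with at most $\lceil k/2\rceil$ nonzero coordinates each. These form a list $\mathcal A$.
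> 4. For each $j\ge1$, divide the slices of round $j$ into as few groups as possible of at most $g_j=\lfloor(1-1/t_0)t_j\rfloor$ slices. Cut the sum of each group into as few vectors as possible with at most $\lfloor k/2\rfloor$ nonzero coordinates each. These form a list $\mathcal B$.
> 5. Open $\max\{|\mathcal A|,|\mathcal B|\}$ bins and distribute the lists so that each bin gets at most one vector from each.
> 6. Pack each item of $U_R$ alone.

Figure 1: The algorithm for constant $k$.

**Theorem 1** *For every fixed $k\ge2$, with $d$ part of the input, there is a deterministic polynomial-time algorithm with absolute approximation ratio $\log^*k-\log^*\log^*k+O(1)$. The additive term is an absolute constant.*

**Proof** The point $\frac1m\sum_c\lambda_cc\in P$ dominates $\frac1m\mathbf 1$, and $n\le km$. So Step 1 is valid. If the algorithm stops there, its ratio is at most $L/2\le L-\log^*L+O(1)$. Assume from now on that $m>L/2$.

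The vectors of $\mathcal A$ lie in $\frac1{t_0}P$. By convexity, those of $\mathcal B$ lie in $(1-\frac1{t_0})P$. Each bin of Step 5 is therefore a configuration. The slices of round $j$ cover every item of $U_j\setminus U_{j+1}$ completely, so all items are packed.

By Lemma 2(ii) and (1), for $j\ge1$,
$$\omega(U_j)\le2\cdot16^{-a_{j-1}}km=2km/a_j^4 .$$
In particular $\omega(U_R)\le m$, and Step 6 uses at most $2m$ bins. Round 0 has at most $2t_0m$ slices, so $|\mathcal A|\le4t_0m\le\max\{96,L/2\}\,m$.

Consider a round $j\ge1$. By Lemma 2(i), its slices have at most $24km/a_j$ nonzero coordinates in total. Also $\lfloor k/2\rfloor\ge k/3$, $g_j\ge(1-2/t_0)t_j$ and $t_0\ge24$. The round thus contributes at most
$$\Big\lceil\frac{(1+2/a_j)t_jm}{g_j}\Big\rceil+\frac{72m}{a_j}\le\Big(1+\frac4{t_0}\Big)m+\frac{76m}{a_j}+1$$
vectors to $\mathcal B$. As $\sum_{j\ge1}1/a_j\le1/2$, we get $|\mathcal B|\le(R+4R/t_0+38)m+R$.

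Finally, $\log^*a_j=j+\log^*a_0$ and $\log^*a_0\ge\log^*L-O(1)$. Hence $R\le L-\log^*L+O(1)$. Since $t_0=\Omega(L)$ and $m>L/2$, the total number of bins is at most $(L-\log^*L+O(1))m$. The running time is polynomial in the input length and $m$. Lemma 1 with $\varepsilon=1/L$ and $f=0$ completes the proof. □

### 2.3 An algorithm for constant $d$

#### 2.3.1 Large values of $k$

**Lemma 3** *If $k\ge60(d+1)$, a packing into at most $1.65\,\mathrm{OPT}+1$ bins can be found in time polynomial in the input length and $\mathrm{OPT}$.*

**Proof** Let $m=\lceil\max\{\|\sum_is_i\|,n/k\}\rceil\le\mathrm{OPT}$ and $M=\lceil3m/2\rceil$. Consider the system
$$\sum_{b=1}^Mx_i^b=1,\qquad\sum_ix_i^bs_i\le\mathbf 1,\qquad\sum_ix_i^b\le2k/3,\qquad x\ge0 .$$
It is satisfied by $x_i^b=1/M$. A basic solution has at most $n+(d+1)M$ positive variables, so its split items have at most $2(d+1)M$ parts in total.

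Each bin has at most $2k/3$ whole items. If it also has $r$ parts of split items, it can be cut into at most $\lceil2/3+r/k\rceil\le1+3r/k$ configurations. The total is at most $M+6(d+1)M/k\le1.1M$. □

#### 2.3.2 The structure of a near-optimal packing

We may now assume that $k<60(d+1)$. Fix a small $\eta>0$ with $1/\eta$ an integer, and put $\sigma=k/\eta$ and $p=k\sigma/\eta$. In the rest of Section 2.3, constants may depend on $d$ and $\eta$.

Replace each item of norm above $\sigma$ by $\lceil\|s_i\|/\sigma\rceil$ equal items. To adapt an optimal packing, lay the parts of each item end to end and mark the new boundaries. Each boundary divides at most one part, and we move one of the two pieces to a new bin. Every part has norm at most 1, so $\sum_i\|s_i\|\le k\cdot\mathrm{OPT}$. The optimum $M$ of the new instance is therefore at most $(1+\eta)\mathrm{OPT}$.

We work with this instance, and let $n\le kM$ denote its number of items. Each item fits alone into $\sigma$ bins, in equal parts. Let $\theta_1=1/(6p^2)$ and $\theta_{j+1}=\theta_j^2$.

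**Lemma 4** *For some $\theta\in\{\theta_1,\dots,\theta_p\}$, there is a packing into at most $(1+2\eta)M$ bins in which every item has at most $p$ parts and no part has its fraction in $[\theta^2,\theta)$.*

**Proof** An optimal packing has at most $kM$ parts. At most $kM/p$ items have more than $p$ parts. One of the $p$ disjoint intervals $[\theta_j^2,\theta_j)$ contains the fractions of at most $kM/p$ parts. Repack each offending item alone, in $\sigma\le p$ parts of fraction $1/\sigma\ge\theta_1$. This adds at most $2k\sigma M/p=2\eta M$ bins. □

The algorithm tries all $p$ values of $\theta$. Fix the one given by Lemma 4, and let $\delta=\theta^2$.

**Patterns** A *pattern* is a nonincreasing sequence $\pi=(\pi_1,\pi_2,\dots)$ of at most $p$ multiples of $\delta$, each in $\{0\}\cup[\theta,1]$, whose sum is at least $1-p\delta$. The only pattern of length one that we allow is $(1)$. A pattern is *simple* if it has exactly one positive entry, and *proper* otherwise.

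A *slot* is a pair $(\pi,j)$, where $j$ is a position in $\pi$. A *labelled bin* is a set of at most $k$ items, each with a slot $(\pi,j)$, such that the fractions $\pi_j$ form a point of $P$. There are polynomially many labelled bins $c$. We minimize $\sum_c\lambda_c$ over $\lambda,y\ge0$ subject to
$$\sum_\pi y_{i\pi}=1\quad\text{for all }i,\qquad\sum_{c:\ i\text{ has slot }(\pi,j)\text{ in }c}\lambda_c=y_{i\pi}\quad\text{for all }i,\pi,j. \tag{2}$$
Rounding the fractions in Lemma 4 down to multiples of $\delta$ gives a feasible solution. The optimal value $\lambda^*$ is thus at most $(1+2\eta)M$. Fix an optimal solution.

#### 2.3.3 Description of the algorithm

**Sampled bins** Independently for each $c$, open a Poisson number of copies of $c$, with mean $\lambda_c\ln2$. We treat sampling as exact, since an exponentially small statistical error does not affect the result.

**Reserve bins** The *type* of an item is its size rounded down coordinatewise to multiples of $\delta$. The *template* of a labelled bin is its multiset of (type, slot) pairs. There are constantly many types and templates.

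For each template, add up $\lambda_c$ over its labelled bins, round up, and open that many reserve bins. Each pair $(\tau,(\pi,j))$ of the template becomes a *place* of *kind* $(\tau,\pi,j)$ in each of these bins. The place is *positive* if $\pi_j>0$, and is a *zero place* otherwise. By (2), there are at least $\sum_{i\text{ of type }\tau}y_{i\pi}$ places of this kind.

Let $\xi=2p^2\delta$. A place of kind $(\tau,\pi,j)$ may hold a fraction $(1-\xi)\pi_j+p\delta$ of *any* item of type $\tau$. This is feasible, because every resource then has load at most
$$(1-\xi)(1+k\delta)+k\sigma p\delta\le1 .$$
We will also use
$$\xi+p\delta\le3p^2\theta^2\le\theta/2. \tag{3}$$

**Claims** The places of one pattern hold almost a whole item, so an item missed by the sampled bins may need one further place. The following rules ensure that other items give up enough places in expectation.

Fix an item $i$. Let $X_\pi$ be the number of sampled bins that contain $i$ in slot $(\pi,1)$. For proper $\pi$, let $Y_\pi$ be the number that contain it in slot $(\pi,2)$. For simple $\pi$, let $Y_\pi$ be a fresh Poisson variable with mean $y_{i\pi}\ln2$. For this fixed item, all the $X_\pi$ and $Y_\pi$ are independent Poisson variables with means $y_{i\pi}\ln2$. Write $X=\sum_\pi X_\pi$ and $Y=\sum_\pi Y_\pi$.

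Choose a pattern $\pi^*$, taking $\pi$ with probability $Y_\pi/Y$ if $Y>0$, and with probability $y_{i\pi}$ if $Y=0$. Given $Y$, the $Y_\pi$ are multinomial. Hence $\Pr[\pi^*=\pi]=y_{i\pi}$, and $\pi^*$, $X$ and $Y$ are independent. Define three events.

- $F$: we have $X_\pi>0$ for some simple $\pi$.
- $G$: we have $X>0$ and $Y>0$, and $\pi^*$ is proper.
- $Z$: we have $X=0$, and $Y_\pi=0$ for every proper $\pi$.

The item claims places of its own type, as follows.

- If $F$ holds, it claims nothing when $X_{(1)}>0$, and one arbitrary zero place otherwise.
- If $F$ fails, it claims a place for each slot $(\pi^*,j)$ with $\pi_j^*>0$, omitting $j=2$ if $G$ holds. If $Z$ holds, it also claims one arbitrary positive place.

We grant as many claims for specified kinds as possible, and then as many of the other claims as possible. An item with a refused claim is packed alone into $\sigma$ new bins.

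**Lemma 5** *An item whose claims are all granted is completely packed.*

**Proof** If $F$ holds, a sampled bin contains either the whole item or a fraction at least $1-p\delta$ of it. In the latter case the zero place holds the rest.

Suppose $F$ fails. Places for all positive entries of $\pi^*$ hold at least $(1-\xi)(1-p\delta)\ge1-\theta/2$ of the item, by (3). If $G$ holds, then $Y_{\pi^*}>0$, so a sampled part of fraction $\pi_2^*$ replaces the omitted place. A different sampled part, counted by $X$, adds at least $\theta$. If $Z$ holds, the additional place adds at least $(1-\xi)\theta\ge\theta/2$. If neither holds, no place is omitted and some sampled part adds at least $\theta$. □

**Lemma 6** *The expected number of refused claims is $O(\sqrt M)$.*

**Proof** For each type we count the claims for each specified kind, all claims for positive places, and all claims for zero places. The number of refusals is at most the total excess of these constantly many counters over the corresponding numbers of places. We first show that no counter exceeds its number of places in expectation.

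For a specified kind, this follows from the distribution of $\pi^*$. Item $i$ claims a zero place with probability at most $\sum y_{i\pi}$, summed over simple $\pi\ne(1)$, and each such pattern has a zero entry.

For positive places, let $y=\sum_{\pi\text{ simple}}y_{i\pi}$. Then
$$\Pr[F]=1-2^{-y},\qquad\Pr[G]=\frac{1-y}4,\qquad\Pr[Z]=2^{y-2}.$$
Item $i$ claims at most $\nu(\pi^*)-1_F-1_G+1_Z$ positive places, where $\nu$ counts positive entries. (If both $F$ and $G$ hold, then $\nu(\pi^*)\ge2$.) It contributes $\mathbb E\nu(\pi^*)$ to the supply. So it suffices that
$$2^{y-2}+2^{-y}\le1+\frac{1-y}4\qquad(0\le y\le1).$$
This holds because the left side is convex, the right side is linear, and they agree at $y=0$ and $y=1$.

It remains to bound the deviations. A counter is a function of independent inputs: the number of copies of each $c$, and the private randomness of each item. Resampling the number of copies of $c$ changes it with probability at most $2\lambda_c$, and affects at most $k$ items. Resampling private randomness affects one item. An item makes at most $p+1$ claims.

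By the Efron–Stein inequality, each counter has variance at most $(p+1)^2(k^2\lambda^*+n)=O(M)$. Its expected excess over its mean is thus $O(\sqrt M)$. □

**Theorem 2** *For every fixed $d$ and $\varepsilon>0$, with $k$ part of the input, there is a randomized polynomial-time algorithm that uses at most $(1+\ln2+\varepsilon)\mathrm{OPT}+O_{d,\varepsilon}(1)$ bins in expectation.*

**Proof** For $k\ge60(d+1)$, use Lemma 3 and $1.65<1+\ln2$. Otherwise we open $\lambda^*\ln2$ sampled bins in expectation, at most $\lambda^*+O(1)$ reserve bins, and $O(\sqrt M)\le\eta M+O(1)$ further bins in expectation. We have $\lambda^*\le(1+2\eta)M$ and $M\le(1+\eta)\mathrm{OPT}$. The running time is polynomial in the input length and $\mathrm{OPT}$. Apply Lemma 1 with accuracy $\eta$, and take $\eta$ small enough. □

## 3 Hardness of approximation

### 3.1 A set system

A *label cover* instance consists of a simple bipartite graph $(V,W,E)$, alphabets $A$ and $B$, and a surjection $\psi_{vw}:A\to B$ for each edge $vw$. Every $v\in V$ has degree $D$ and every $w\in W$ has degree $q$. Labels $a_v\in A$ and $\beta_w\in B$ *satisfy* the edge $vw$ if $\psi_{vw}(a_v)=\beta_w$. The *value* of the instance is the largest fraction of edges that can be satisfied simultaneously.

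We use the following standard result. It is obtained from the PCP theorem [1] by applying parallel repetition [18] to the clause–variable game of Feige's 3SAT-5 formulas [10].

**Fact** *There is an absolute constant $c_0$ with the following property. For every $\delta\in(0,1/2]$ there are parameters $D,q,|A|,|B|\le\delta^{-c_0}$ for which it is NP-hard to distinguish instances of value 1 from instances of value at most $\delta$.*

Every instance has value at least $1/q$, so in the second case $q\ge1/\delta$. Let $m=|V|$. By taking disjoint copies we can make $m$ arbitrarily large, so our lower bounds also apply to asymptotic ratios.

Let $N(\cdot)$ denote neighborhoods. The *elements* of our set system are the pairs $(w,z)$, where $w\in W$ and $z$ is a function from $B$ to $N(w)$. For $v\in V$ and $a\in A$, define
$$C_{v,a}=\{(w,z):w\in N(v),\ z(\psi_{vw}(a))=v\}.$$
Each set has $\kappa=Dq^{|B|-1}$ elements, and there are $m\kappa$ elements in total. Each element lies in at least one and at most $q|A|$ sets.

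If a labelling satisfies all edges, then $(w,z)\in C_{v,a_v}$ exactly when $v=z(\beta_w)$. In that case $m$ of the sets partition the elements. For instances of small value we use the next lemma. Expectations over vertices, edges and items are uniform.

**Lemma 7** *Suppose the value is at most $\delta$. Let $y:V\times A\to\mathbb R_{\ge0}$ have total at most $\alpha m$, and let $\theta>0$. For each $w$ and $\beta$, let $H(w,\beta)\subseteq N(w)$ contain only vertices $v$ with $\sum_{a:\psi_{vw}(a)=\beta}y(v,a)\ge\theta$. Put $h(w,\beta)=|H(w,\beta)|/q$. Then*
$$\mathbb E_w\max_\beta h(w,\beta)\le\sqrt{\delta\alpha/\theta}.$$

**Proof** Label each $w$ by a maximizer $\beta_w$ of $h(w,\cdot)$. Let $y(v)=\sum_ay(v,a)$, and label $v$ by $a$ with probability $y(v,a)/y(v)$, or arbitrarily if $y(v)=0$.

Let $E'$ be the set of edges $vw$ with $v\in H(w,\beta_w)$. The quantity to be bounded is $|E'|/|E|$. Each edge of $E'$ is satisfied with probability at least $\theta/y(v)$. By Cauchy–Schwarz,
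$$(|E'|/|E|)^2\le\mathbb E_{vw}[1_{E'}/y(v)]\cdot\mathbb E_{vw}[y(v)]\le(\delta/\theta)\,\alpha.\qquad\square$$

### 3.2 A lower bound for constant $k$

We first show that resources can force every bin to lie below a mixture of prescribed sets.

**Lemma 8** *Fix $k$, and let $\mathcal F$ be a family of sets with union $I$. In polynomial time we can construct sizes $s_i\in[0,1]^d$ such that $1_C\in P$ for all $C\in\mathcal F$, and every configuration $x$ satisfies $x\le\sum_Cy(C)1_C$ for some $y\ge0$ with $\sum_Cy(C)\le1$.*

**Proof** For each set $S$ of at most $k$ items, consider the polytope
$$Q_S=\Big\{r\in\mathbb R^S_{\ge0}:\sum_{i\in C\cap S}r_i\le1\text{ for all }C\in\mathcal F\Big\}\subseteq[0,1]^S.$$
It has at most $2^k+k$ distinct constraints, and hence constantly many vertices. For each vertex $r$, create a resource in which $i\in S$ has size $r_i$ and all other items have size 0. Clearly $1_C\in P$.

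A configuration $x$ with support $S$ satisfies $\max_{r\in Q_S}r\cdot x\le1$. By linear programming duality, this maximum equals the least total of a $y\ge0$ with $\sum_Cy(C)1_C\ge x$. □

**The instance** Assume that $L=\log^*k$ exceeds a sufficiently large absolute constant. Define
$$J=L-\log^*L-4,\qquad T_1=L,\qquad T_{j+1}=2^{T_j^4},\qquad\delta=1/T_{J+1},$$
and take the set system of Section 3.1 for this $\delta$.

We check that $\kappa<k$. Since $T_1^5\le2^L$ and $T_{j+1}^5\le2^{T_j^5}$, induction gives $\log^*(T_j^5)\le\log^*L+j$. With $X=T_{J+1}^{c_0}$, we have $\kappa\le X^X\le2^{2^{T_{J+1}}}$. Thus $\log^*\kappa\le\log^*L+J+3<L$, as required.

The items are $\lfloor k/\kappa\rfloor$ copies of each element. Each set $C_{v,a}$ then contains $\kappa'$ items, where $k/2<\kappa'\le k$, and $n=m\kappa'$. Sizes are given by Lemma 8. If the value is 1, then $\mathrm{OPT}\le m$.

**Shares** Suppose now that the value is at most $\delta$, and that $x^1,\dots,x^M$ is a packing with $M\le Lm$. Let $y_b(v,a)$ be the coefficients that Lemma 8 gives for $x^b$. For $v\in N(w)$, define the *share*
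$$y_b(v,w,\beta)=\sum_{a:\psi_{vw}(a)=\beta}y_b(v,a).$$
If item $i$ is a copy of $(w,z)$, then
$$x_i^b\le\sum_{\beta\in B}y_b(z(\beta),w,\beta). \tag{4}$$
Let $\sigma_b(w)=\frac1q\sum_{v\in N(w)}\sum_\beta y_b(v,w,\beta)$. Since $y_b$ has total at most 1 and the graph is biregular,
$$\sigma_b(w)\le1/q,\qquad\mathbb E_w\sigma_b(w)\le1/m. \tag{5}$$

A share has *level* $j$ if it lies in $(1/T_{j+1},1/T_j]$. Let $\mu_j(w)$ be $1/q$ times the sum of the shares $y_b(v,w,\beta)$ of level $j$, over all $b$, $v$ and $\beta$. The levels are disjoint, so (5) gives
$$\sum_{j=1}^J\mathbb E_w\mu_j(w)\le M/m. \tag{6}$$

We show that every level contributes almost 1. Fix $j\le J$, and write $T=T_j$ and $T'=T_{j+1}$. Let $\ell_b(i)$ be the sum of those terms on the right of (4) that are at most $1/T'$, and put
$$\Lambda(i)=\sum_{b:\,x_i^b>0}\ell_b(i).$$
The next lemma uses the cardinality constraint to show that these small shares are almost entirely wasted.

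**Lemma 9** $\mathbb E_i\Lambda(i)\le2L/\sqrt{T'}$.

**Proof** Fix $b$ and $w$, and choose $z$ uniformly. Then $\ell_b$ is a sum of independent variables in $[0,1/T']$, one for each $\beta$. Its mean is at most $\sigma_b(w)\le1/q\le1/T'$. Its second moment is therefore at most
$$\sigma_b(w)^2+\sigma_b(w)/T'\le2\sigma_b(w)/T'.$$
By (5), $\sum_i\ell_b(i)^2\le2n/(mT')=2\kappa'/T'$. Bin $b$ has at most $k\le2\kappa'$ parts, so Cauchy–Schwarz gives
$$\sum_{i:\,x_i^b>0}\ell_b(i)\le2\kappa'/\sqrt{T'}.$$
Sum over the $M\le Lm$ bins and divide by $n=m\kappa'$. □

**Lemma 10** $\mathbb E_w\mu_j(w)\ge1-4/L$.

**Proof** Let $H(w,\beta)$ be the set of $v\in N(w)$ with $y_b(v,w,\beta)>1/T$ for some $b$, and let $h(w,\beta)=|H(w,\beta)|/q$. Then $\sum_\beta h(w,\beta)\le T\sum_b\sigma_b(w)$, whose expectation is at most $LT$.

Apply Lemma 7 to $y=\sum_by_b$ with $\theta=1/T$. Since $\delta\le2^{-T^4}\le1/(L^5T)$, we obtain
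$$\mathbb E_w\max_\beta h(w,\beta)\le\sqrt{\delta LT}\le1/L^2 .$$
Call $w$ *good* if $\max_\beta h(w,\beta)\le1/L$ and $\sum_\beta h(w,\beta)\le T^3$. By Markov's inequality and $T\ge L$, at least a fraction $1-2/L$ of $W$ is good.

Fix a good $w$, and let $i$ be a uniformly random copy of a uniformly random element $(w,z)$. Let $\mathcal E$ be the event that $z(\beta)\notin H(w,\beta)$ for all $\beta$. As $1-h\ge4^{-h}$ on $[0,1/2]$, we have $\Pr[\mathcal E]\ge4^{-T^3}$.

On $\mathcal E$, no term in (4) exceeds $1/T$. Summing (4) over the bins that contain $i$ gives $1\le g(i)+\Lambda(i)$, where $g(i)$ is the sum of the terms of level $j$ over all bins. Conditioned on $\mathcal E$, each $z(\beta)$ is uniform on at least $(1-1/L)q$ vertices. Taking conditional expectations yields
$$1\le\frac{\mu_j(w)}{1-1/L}+4^{T^3}\,\mathbb E[\Lambda(i)\mid w].$$
The right side is nonnegative for every $w$, good or not. Averaging over $W$ and using Lemma 9, we get
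$$1-\frac2L\le\frac{\mathbb E_w\mu_j(w)}{1-1/L}+2L\cdot2^{2T^3-T^4/2}.$$
The last term is at most $1/L$ for $T\ge L\ge5$. Hence $\mathbb E_w\mu_j(w)\ge(1-1/L)(1-3/L)\ge1-4/L$. □

**Theorem 3** *For every sufficiently large fixed $k$, with $d$ part of the input, it is NP-hard to achieve an absolute or asymptotic ratio below $\log^*k-\log^*\log^*k-8$. This holds even if all sizes lie in $[0,1]^d$.*

**Proof** The reduction takes polynomial time for fixed $k$. If the value is 1, then $\mathrm{OPT}\le m$. If it is at most $\delta$, then either $\mathrm{OPT}>Lm$, or (6) and Lemma 10 give
$$\mathrm{OPT}/m\ge J(1-4/L)\ge J-4=L-\log^*L-8.\qquad\square$$

### 3.3 A lower bound for constant $d$

With constantly many resources, we constrain only the bins that contain nearly whole items. Fix $\eta\in(0,1)$ with $1/\eta$ an integer, and take the set system of Section 3.1 with $\delta=\eta^2/2$. Let $\Delta=q|A|$ and $Q=2\Delta^2/\eta$.

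**Items** The items are the triples $(w,z,\varphi)$, where $(w,z)$ is an element and $\varphi$ is a function from $N(w)\times A$ to $\{1,\dots,Q\}$. For each $v$, $a$ and $e\in\{1,\dots,Q\}$, define the *block*
$$\{(w,z,\varphi):(w,z)\in C_{v,a},\ \varphi(v,a)=e\}.$$
Every block has $\kappa Q^{\Delta-1}$ items, and we take this constant as $k$. Put $m'=Qm=n/k$. Each item lies in at least one and at most $\Delta$ blocks. Two different blocks share at most $k/Q$ items. If the value is 1, then $m'$ blocks partition the items.

**Lemma 11** *If the value is at most $\delta$, then any $\alpha m'$ blocks leave at least a fraction $e^{-\alpha}-\sqrt{\delta\alpha}$ of the items uncovered.*

**Proof** We first prove the same bound for $\alpha m$ of the sets $C_{v,a}$. Let $H(w,\beta)$ consist of the $v\in N(w)$ for which some chosen $C_{v,a}$ has $\psi_{vw}(a)=\beta$. With $h=|H|/q$, we have $\mathbb E_w\sum_\beta h(w,\beta)\le\alpha$.

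Fix $w$. The uncovered fraction of the elements $(w,z)$ is $u=\prod_\beta(1-h(w,\beta))$. Let $h^*=\max_\beta h(w,\beta)$. If $h^*<1$, then $1-h\ge e^{-h/(1-h^*)}$ for $0\le h\le h^*$. Together with the weighted AM–GM inequality, this gives
$$e^{-\sum_\beta h(w,\beta)}\le u^{1-h^*}\le u+h^*.$$
The outer inequality is trivial if $h^*=1$. Now average over $w$, using Jensen's inequality and Lemma 7 with $\theta=1$ and $y$ the indicator of the chosen sets. This proves the bound for sets.

Given $\alpha m'$ blocks, let $y(v,a)$ be the chosen fraction of the $Q$ blocks belonging to $(v,a)$. The values of a random $\varphi$ are independent. So the uncovered fraction of items equals the expected uncovered fraction of elements when each $C_{v,a}$ is chosen independently with probability $y(v,a)$. The expected number of chosen sets is $\alpha m$, and $e^{-\alpha}-\sqrt{\delta\alpha}$ is convex in $\alpha$. The lemma follows. □

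**Resources** Call two distinct items *adjacent* if they share a block. This graph has maximum degree at most $\Delta k$. Color it greedily with at most $(\Delta k)^2+1$ colors, so that items within distance two get different colors. For each color, create a resource in which items of that color have size 1 and the others have size 0.

Let $(X,Y)$ be an ordered pair of different color classes. The edges between them form a matching. We can therefore choose ranks $r:X\cup Y\to\{1,\dots,n\}$ such that two distinct items have equal rank exactly when they are adjacent.

Let $\zeta_1=1/4$ and $\zeta_{j+1}=\zeta_j^n/(2n)$. For each pair $(X,Y)$ and each $j\le1/\eta$, create a resource with sizes
$$1-\zeta_j^{r(u)}\ \text{ for }u\in X,\qquad\zeta_j^{r(u)}\ \text{ for }u\in Y,\qquad0\ \text{ otherwise}.$$
Create a second one with $n+1-r$ in place of $r$.

The number $d$ of resources depends only on $\eta$, and all sizes have polynomial encoding length. A block has at most one item of each color, and its items are pairwise adjacent. Hence every block fits into a bin.

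**Lemma 12** *Let $\zeta=\zeta_j$ with $j\le1/\eta$, and let $x\in P$ have $x_u\ge1-\zeta^n$. Then every item $u'\ne u$ with $x_{u'}>2\zeta$ is adjacent to $u$.*

**Proof** Suppose $u'$ is not adjacent to $u$. If they have the same color, then $x_{u'}\le\zeta^n$. Otherwise let $u\in X$ and $u'\in Y$. Their ranks differ, so in one of the two resources for $(X,Y)$ and $j$ we have $r(u)>r(u')$. There
$$x_{u'}\zeta^{r(u')}\le1-(1-\zeta^n)(1-\zeta^{r(u)})\le2\zeta^{r(u)},$$
so $x_{u'}\le2\zeta$. □

**Theorem 4** *For every $\varepsilon>0$ there are constants $d_0$ and $k$ such that, for this $k$ and every fixed $d\ge d_0$, it is NP-hard to achieve the absolute or asymptotic ratio $1+\ln2-\varepsilon$.*

**Proof** If the value is 1, then $\mathrm{OPT}\le m'$. Suppose it is at most $\delta$, and consider a packing into $M$ bins. We show that $M\ge(1+\ln2-6\eta)m'$. We may assume $M\le2m'\le n$.

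The *defect* of an item is 1 minus the largest fraction among its parts. The intervals $(\zeta_j^n,2n\zeta_j]$ for $j\le1/\eta$ are disjoint, so one of them contains the defects of at most $\eta n$ items. Fix the corresponding $\zeta=\zeta_j$.

Call a part *significant* if its fraction exceeds $2\zeta$. An item is *intact* if its defect is at most $\zeta^n$. Its largest part is then significant, and the bin holding that part is its *home*. An item is *broken* if its defect exceeds $2n\zeta$. Since it has at most $n$ parts, a broken item has at least two significant parts.

Call a bin *rigid* if it is the home of more than $\Delta^2k/Q$ items. We claim that all significant parts in a rigid bin come from one block. Let $u$ be at home there. By Lemma 12, all items at home there lie in the at most $\Delta$ blocks containing $u$. So one block $C$ contains more than $\Delta k/Q$ of them. An item outside $C$ is adjacent to at most $\Delta k/Q$ items of $C$. By Lemma 12 it has no significant part in this bin, which proves the claim.

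Let $\alpha m'$ be the number of rigid bins, so $\alpha\le2$. By Lemma 11, at least $(e^{-\alpha}-\eta)n$ items have no significant part in a rigid bin. Of these, at most $\eta n$ are neither intact nor broken. At most $2m'\Delta^2k/Q=\eta n$ are intact, because their homes are not rigid. Each of the others has two parts in bins that are not rigid. Therefore $(M-\alpha m')k\ge2(e^{-\alpha}-3\eta)n$, and
$$M/m'\ge\alpha+2e^{-\alpha}-6\eta\ge1+\ln2-6\eta .$$
Take $\eta<\varepsilon/6$. Larger values of $d$ are obtained by adding zero coordinates. □

## 4 Conclusions

For fixed $k$, we located the approximation threshold of packing splittable vectors within an additive constant, assuming $\mathrm P\ne\mathrm{NP}$. For fixed $d$, we showed that the randomized asymptotic threshold tends to $1+\ln2$ as $d$ grows, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Both lower bounds need very large constants, so the best ratios for small parameters, such as $d=2$ or $k=2$, remain open. We have also not treated the case where both $k$ and $d$ are part of the input.
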